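# Spurious attractors capture almost all initial states in Hebbian-like networks with synaptic noise and self-couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ neurons storing $P\sim\alpha N$ random binary patterns through Hebb's rule or the dreaming kernel, and we run the zero-temperature dynamics until it stops. The couplings carry a Gaussian noise of arbitrarily small fixed strength $\epsilon$ and a positive self-coupling. The self-coupling is arbitrary for sequential updates; for parallel updates it must exceed the natural diagonal by more than $2\epsilon$. We prove that, at every load $\alpha>0$ and every finite dreaming time, only an exponentially small fraction of the initial states ever reaches a given macroscopic overlap with a stored pattern. At small load, the basins of all the memories together fill a fraction at most $e^{-c\alpha^{3/2}N}$ of the configuration space, and random cues with overlap below $c\alpha^{3/4}$ are never retrieved, with $c$ an absolute constant. These results hold with high probability and place no restriction on the number of updates.

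## 1 Introduction

The Hopfield network [1] recalls a pattern by relaxing from an initial configuration to a fixed point. Its quality as a memory therefore depends on how the configuration space is divided among the basins of attraction. Besides the attractors close to the stored patterns, Hebb's rule creates many spurious ones [2]. Unlearning [3] and the dreaming kernel [4] were designed to weaken them.

Rigorous results on basins mostly give sufficient conditions for retrieval [5, 6, 7]; see [8] for a recent study of the attractors of the dreaming kernel. Agliari, Fachechi and Luongo [9] computed the spectrum of this kernel and, under a Gaussian approximation, the overlap reached after one update of a noisy cue. They found that, at small load or after long dreaming, this update improves even very poor cues. Their analysis leaves open where the trajectory ends, and so how large the basins are.

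Approximate theories predict that poor cues are eventually lost [10, 11], but the rigorous tools stop before the dynamics does. State evolution and its universality cover a bounded or polylogarithmic number of iterations [12, 13]. Query lower bounds concern Gaussian matrices and at most a small multiple of $N$ matrix–vector products [14, 15]. A relaxation, by contrast, may flip every neuron one at a time, and thus involve every entry of the coupling matrix. We know of no earlier proof that a random initial state fails to reach a memory at an extensive load where the memories are attractors.

We prove this for binary patterns, at every load and every finite dreaming time (Theorem 2). The couplings are assumed to carry a static Gaussian noise, as in [16], and a positive self-coupling, which for parallel updates must make the coupling matrix positive definite. Both modifications can be taken arbitrarily small relative to the usual models, and the exponents we obtain do not depend on them.

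The proof has two parts.

1. The whole trajectory can be reproduced exactly from a slowly growing number of matrix–vector products, $o(N^2)$ single couplings and $o(N)$ bits of advice.
2. So few measurements cannot locate a pattern. To show this, we rotate the pattern into the other ones and compare volumes. Binary matrices are not rotation invariant, and we replace that invariance by an approximate Cameron–Martin formula.

Two devices have precedents. The auxiliary queries in Lemma 2 follow the "clean-up" idea of [17]. An exponential query bound that survives a choice among $e^{o(N)}$ strategies also appears in [15], for the binary perceptron with Gaussian data.

We first define the model (Sec. 2), then state the results on measurements (Sec. 3) and apply them to the basins of attraction (Sec. 4). Sec. 5 discusses their scope. The proofs are in the Appendices.

## 2 The setting: couplings, dynamics and basins

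The patterns $\xi^1,\dots,\xi^P$ are independent and uniform in $\{-1,+1\}^N$, with $P/N\to\alpha\in(0,\infty)$. Let $A$ be the matrix with rows $\xi^\mu/\sqrt N$. For a dreaming time $t\in[0,\infty)$ and a rectangular matrix $Z$, set
$$D(Z)=(1+t)(1+tZZ^T)^{-1},\qquad J(Z)=Z^TD(Z)Z .$$
Then $J(A)$ is the dreaming kernel, and it is Hebb's matrix at $t=0$. Its limiting mean eigenvalue is $\bar\lambda=\lim N^{-1}\mathbb E\operatorname{Tr}J(A)$, which equals $\alpha$ at $t=0$.

If $a$ is a row of $A$ and $B$ consists of the other rows, the Sherman–Morrison formula gives
$$J(A)-J(B)=\frac{(1+t)\,R_Baa^TR_B}{1+t\,a^TR_Ba},\qquad R_B=(1+tB^TB)^{-1}. \tag{1}$$

We write $H^\circ$ for the matrix $H$ with its diagonal set to zero. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$. Unless called absolute, constants may depend on the fixed parameters.

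**Definition 1 (Couplings).** Let $\Gamma$ be symmetric with zero diagonal and independent $\mathcal N(0,1/N)$ entries above it, independent of the patterns. The coupling matrix is
$$Y=J(A)^\circ+\epsilon\Gamma+\gamma I .$$

**Definition 2 (Dynamics).** Neuron $i$ is *unstable* in $\sigma$ if $\sigma_i(Y\sigma)_i<0$. At each step, an *update rule* flips a nonempty set of unstable neurons. This set may depend on the configurations and unstable sets seen so far, and on a random seed independent of $(A,\Gamma)$. The dynamics stops when no neuron is unstable.

Parallel, cyclic and random sequential updates are of this form, once idle steps are deleted.

**Standing assumption.** The parameters $\epsilon>0$ and $\gamma$ are fixed, and one of the following holds:

- (a) the rule flips one neuron at a time, and $\gamma>0$;
- (b) the rule is arbitrary, and $\gamma>\bar\lambda+2\epsilon$.

**Remark 1.** Case (a) contains arbitrarily small perturbations of Hopfield's original model. In case (b), the choice $\gamma=\bar\lambda+3\epsilon$ gives $\|Y-J(A)\|\le5\epsilon+o(1)$ w.h.p. It thus contains arbitrarily small perturbations of the parallel dynamics of [9].

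**Definition 3.** For $m>0$, let $\mathcal B_m$ be the set of initial configurations whose trajectory visits, at any time, a state $\sigma$ with $\max_\mu|\langle\sigma,\xi^\mu\rangle|\ge mN$.

In particular, $\mathcal B_{1/2}$ contains the basin of every fixed point within Hamming distance $N/4$ of a pattern.

## 3 What few measurements reveal about the patterns

Fix a constant $C_0$ and a sequence $\delta_N\to0$.

**Definition 4 (Probe).** A *probe* is a deterministic procedure that examines a symmetric matrix with zero diagonal in $T\le(\log N)^{C_0}$ rounds. At the start of round $j$ it uses the earlier answers to choose:

- a partition $\mathcal A_j$ of the neurons, refining the previous one, with at most $(\log N)^{C_0}$ cells;
- a symmetric union $\Omega_j$ of products of cells, with $|\Omega_j|\le\delta_NN^2$.

Let $V_j$ be the space of vectors that are constant on the cells of $\mathcal A_j$, and let $\Pi_j$ be the projector on it, with $\Pi_0=0$. During the round, the probe adaptively reads single entries of the matrix and products with vectors of $V_j$. All single entries read up to the end of round $j$ must lie in $\Omega_j$.

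The *transcript* is the list of answers, and $\mathbb P_H$ is its law when the matrix examined is $H^\circ+\epsilon\Gamma$. The *visible size* of a symmetric matrix $Q$ is the function of the transcript
$$[Q]=\|(Q^\circ)_{\Omega_T}\|_F+\|Q^\circ\Pi_T\|_F ,$$
where the subscript denotes restriction to the entries in $\Omega_T$. All estimates below are uniform over probes.

The first lemma says that perturbations of small visible size are hard to detect.

**Lemma 1.** Let $\Lambda\ge1$ and $\delta\le1$. If $[H-H']\le\delta$ on a set $\mathcal E$ of transcripts, then
$$\mathbb P_H(\mathcal E)\le e^{C\delta\sqrt\Lambda N}\,\mathbb P_{H'}(\mathcal E)+e^{-\Lambda N},\qquad C=C(\epsilon).$$

The second says the same of sparse centered perturbations, even when they are much larger.

**Lemma 2.** Fix $K$ and $\Lambda$. Let $G$ be a standard Gaussian vector in dimension $(P-1)N$. Let $X$ be independent of $G$, with independent entries $X_e=\lambda_e(\iota_e-p_e)$, where $\iota_e$ is Bernoulli$(p_e)$, $|\lambda_e|\le K$ and $p_e\le K/\sqrt N$. If membership in $\mathcal E$ is decided by $o(N^2)$ adaptively chosen linear functionals, then
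$$\mathbb P(G\in\mathcal E)\le e^{o(N)}\,\mathbb P(G+X\in\mathcal E)+e^{-\Lambda N}.$$

Together they show that, as far as a probe can tell, a binary matrix can be translated like a Gaussian one.

**Proposition 1.** Fix $K$ and $\Lambda$. Let $B$ and $B'$ be uniform in $\{\pm N^{-1/2}\}^{(P-1)\times N}$. Let $\Delta=-nd^T$ be deterministic, with $\|n\|_\infty,\|d\|_\infty\le K/\sqrt N$. For each $B$ let $\mathcal E_B$ be a set of transcripts, empty when $\|B\|>K$. Then, uniformly in these data,
$$\mathbb E_B\,\mathbb P_{J(B+\Delta)}(\mathcal E_B)\le e^{o(N)}\,\mathbb E_{B'}\Big[e^{N\langle\Delta,B'\rangle-N\|\Delta\|_F^2/2}\,\mathbb P_{J(B')}(\mathcal E^+_{B'})\Big]+e^{-\Lambda N}.$$
Here $\mathcal E^+_{B'}$ is the union of the sets $\mathcal E_B$ with $\|B+\Delta-B'\|\le\delta'_N$, for a suitable sequence $\delta'_N\to0$.

The main result of this section is that a probe cannot find a subspace correlated with a pattern.

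**Theorem 1.** For every $\alpha>0$ and $t\in[0,\infty)$ there are $c>0$ and $m_*\in(0,1/2]$, depending only on $(\alpha,t)$, with the following property. For every $\epsilon>0$ and $m\in(0,m_*]$ there is an event $\mathcal G$, depending only on the patterns and holding w.h.p., such that every probe of $Y^\circ$ satisfies, for large $N$,
$$\mathbb P\Big(\mathcal G\cap\big\{\max_\mu|\Pi_T\xi^\mu|\ge m\sqrt N\big\}\Big)\le e^{-c\alpha m^2N}.$$
If $\alpha$ is at most an absolute constant $\alpha_0$, one can take $c$ absolute and $m_*=c\alpha^{1/4}$.

These four statements are proved in Apps. A–D.

## 4 Probes at work: the basins of attraction

A trajectory may involve all the couplings, but it needs very few of them exactly. Indeed, only neurons with a small local field have to be followed closely.

**Lemma 3.** Under the standing assumption, there are $C_0$, $\delta_N\to0$ and an event holding w.h.p. with the following properties.

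1. On this event, every trajectory stops after $O(N)$ flips.
2. For every rule, seed and initial state there is a deterministic family of $e^{o(N)}$ probes. On the event, one of them is such that every state of the trajectory lies within Hamming distance $o(N)$ of a configuration in $V_T$.

Combining this with Theorem 1 gives our main result.

**Theorem 2.** For every $\alpha>0$ and $t\in[0,\infty)$ there are $c>0$ and $m_*\in(0,1/2]$, depending only on $(\alpha,t)$, with the following property. Under the standing assumption, for each update rule and each $m\in(0,m_*]$, w.h.p.
$$2^{-N}|\mathcal B_m|\le e^{-c\alpha m^2N}.$$
For $\alpha\le\alpha_0$ one can take $c$ absolute and $m_*=c\alpha^{1/4}$.

**Corollary 1.** Under the same assumptions, the following hold w.h.p.

1. The set $\mathcal B_{1/2}$ is an exponentially small fraction of the configuration space. For $\alpha\le\alpha_0$, this fraction is at most $\exp(-c^3\alpha^{3/2}N)$.
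2. Form a cue by flipping each entry of $\xi^1$ independently with probability $(1-p)/2$, where $0<p\le p_*:=m_*\sqrt{c\alpha/2}$. Along its whole trajectory,
$$\max_\mu\frac{|\langle\sigma,\xi^\mu\rangle|}{N}<p\sqrt{\frac{2}{c\alpha}}\le m_* .$$
For $\alpha\le\alpha_0$, $p_*$ is an absolute multiple of $\alpha^{3/4}$.

The proofs are in App. E.

**Remark 2.** These statements apply where the memories are good attractors, as an argument in the style of [6] shows. Let $\alpha,\epsilon,\gamma$ be small. W.h.p. $|J(A)\xi^\mu-\xi^\mu|^2\le C\alpha N$, and any $xN$ columns of $A$ form a matrix of squared norm at most $C(\alpha+x\log(e/x))$. If $\sigma$ has a fraction $x$ of errors, one parallel update therefore leaves a fraction at most
$$N^{-1}|Y\sigma-\xi^\mu|^2\le C\big(\alpha+\epsilon^2+\gamma^2+x^2\log(e/x)\big).$$
So every state within a fixed linear radius of a pattern ends with an error fraction $O(\alpha+\epsilon^2+\gamma^2)$.

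**Remark 3.** The supervised and unsupervised couplings of [9], with infinitely many examples of quality $r$, are also covered. They replace $A^TA$ by $b+r^2A^TA$, with $b=0$ and $b=\alpha(1-r^2)$ respectively. Writing $f_t(x)=(1+t)x/(1+tx)$ and $t'=tr^2/(1+tb)$, we have
$$f_t(b+r^2x)=f_t(b)+\frac{(1+t)r^2}{(1+tb)^2(1+t')}\,f_{t'}(x).$$
Their off-diagonal part is thus a multiple of a dreaming kernel. Under the standing assumption for the rescaled matrix, and for $\alpha\le\alpha_0$, a test example of quality $r\le p_*$ w.h.p. never reaches its ground pattern.

## 5 Discussion

At every extensive load, almost every initial state of these networks relaxes to a spurious fixed point, nearly orthogonal to all the patterns. No finite amount of dreaming changes this. At small load, the bound on the volume of the basins is even uniform in the dreaming time.

Corollary 1 also shows the limits of one-step criteria. The first update may amplify a poor cue, as found in [9]. Below $p_*$, however, all the updates together amplify it by a factor at most $\sqrt{2/(c\alpha)}$.

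Some questions remain open. We prove upper bounds on the basins, and we do not prove that the exponents $3/2$ and $3/4$ are optimal. The proof needs $\epsilon>0$ to smooth the measurements, and it needs the self-coupling to bound the number of flips. The cases $\epsilon=0$ and $\gamma=0$ are therefore not covered, although $c$ and $m_*$ do not depend on either parameter. Rules that compare the magnitudes of the fields, such as steepest descent, also fall outside Definition 2.

## A Proof of Lemma 1

We work among symmetric matrices with zero diagonal, with the Frobenius product. Let $\mathcal S$ be the span of the functionals read by the probe. We first show that the projection of $Q^\circ$ on $\mathcal S$ has norm at most $3[Q]$.

Take $U\in\mathcal S$ and cells $I,I'$ of $\mathcal A_T$ with $I\times I'\not\subset\Omega_T$. Only products contribute to this block, so on it $U_{ij}=x_i+x'_j$ for $i\ne j$. We can choose $x,x'$ so that
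$$|I'|\,|x|^2+|I|\,|x'|^2\le3\|U_{I\times I'}\|_F^2 .$$
For $I\ne I'$, take $\sum_jx'_j=0$. For $I=I'$, take $x=x'$ and use $\|U_{I\times I}\|_F^2=2(|I|-2)|x|^2+2(\sum_ix_i)^2$, with $x$ constant if $|I|=2$ and $x=0$ if $|I|=1$. Cauchy–Schwarz over the blocks gives $\langle U,Q^\circ\rangle\le3\|U\|_F[Q]$, as claimed.

Now orthonormalize the functionals as they are read, obtaining $q_1,q_2,\dots$. Under $\mathbb P_H$ the standardized answers $g_i$ are independent standard Gaussians. The numbers $\mu_i=\epsilon^{-1}\sqrt{N/2}\,\langle q_i,H-H'\rangle$ are predictable, and
$$\log\frac{d\mathbb P_H}{d\mathbb P_{H'}}=\sum_i\mu_ig_i+\frac12\sum_i\mu_i^2 .$$
On $\mathcal E$ we have $\sum\mu_i^2\le C\delta^2N$. The exponential martingale then gives
$$\mathbb P_H\Big(\mathcal E\cap\Big\{\sum_i\mu_ig_i>\sqrt{2C\Lambda}\,\delta N\Big\}\Big)\le e^{-\Lambda N}.$$
On the rest of $\mathcal E$ the likelihood ratio has the required bound. ∎

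## B Proof of Lemma 2

We use two standard inequalities.

- A measure whose log-density has Hessian at most $-\frac12I$ satisfies $\operatorname{Var}f\le2\,\mathbb E|\nabla f|^2$ [18].
- For a standard Gaussian variable, $\mathbb Ee^{f-\mathbb Ef}\le\mathbb Ee^{\pi^2f'^2/8}$ [19].

Put $\theta=N^{-1/2}$ and fix a large number $L$.

**Step 1: truncation.** Let $\nu_0$ and $\nu$ be the laws of $G$ and $G+X$. Then $d\nu/d\nu_0=\prod_e(1+\theta\phi_e(x_e))$, where
$$1+\theta\phi_e(x)=\mathbb Ee^{xX_e-X_e^2/2}.$$
This factor is at least $1/2$ by Jensen's inequality. The function $\phi_e$ and its first two derivatives are bounded by $Ce^{C|x|}$, and $\phi_e$ is orthogonal to $1$ and $x$ in Gaussian $L^2$.

Cut $\phi_e$ off smoothly, and restore the two orthogonality relations by adding multiples of $1$ and $\tanh x$. For any $\delta>0$ this gives $\tilde\phi_e$ with $\|\tilde\phi_e-\phi_e\|_{L^2}\le\delta$ and $C^2$ norm at most $C_\delta$. Let $\tilde\nu$ be the corresponding product measure.

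Each factor of $d\tilde\nu/d\nu$ is $1+y_e$, with $-1\le y_e\le3$, $\mathbb E_\nu y_e=0$ and $\mathbb E_\nu y_e^2\le2\theta^2\delta^2$. Hence $\mathbb E_{\tilde\nu}(d\tilde\nu/d\nu)^L\le e^{C_L\delta^2N}$, with $C_L$ independent of $\delta$. Choose $\delta$ so that $C_L\delta^2\le1$. Markov's inequality gives
$$\tilde\nu(\mathcal E)\le e^{(\Lambda+1)N/L}\,\nu(\mathcal E)+e^{-\Lambda N}. \tag{2}$$

**Step 2: the likelihood of the answers.** Write $\tilde\nu=e^U\nu_0$, so that $\|\nabla^2U\|\le C\theta$. Consider orthonormal adaptive queries $q_i$ with answers $g_i$. Put $x_i=\sum_{l\le i}g_lq_l$ and
$$U_i(x)=\log\mathbb E\exp U(x+G_i^\perp),\qquad b_i=\nabla U_i(x_i),\qquad \mu_i=\langle b_i,q_{i+1}\rangle ,$$
where $G_i^\perp$ is standard Gaussian on the orthogonal complement of $q_1,\dots,q_i$. The likelihood ratio of the first $i$ answers is $e^{U_i(x_i)}$. Also $b_0=0$, because $\tilde\nu$ is centered.

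The Hessian of $U_i$ is the mean of $\nabla^2U$ plus the covariance of $\nabla U$, both under the tilted measure. The first inequality above thus gives $\|\nabla^2U_i\|\le C\theta$.

Let $f_i(g)=U_{i+1}(x_i+gq_{i+1})-U_i(x_i)$. Then $e^{f_i}$ is a probability density with respect to the standard Gaussian. Under this density, $\nabla U_{i+1}(x_i+gq_{i+1})$ has mean $b_i$. Integration by parts shows that $g$ has mean $\mu_i$, and its variance is at most $2$. Therefore
$$|b_{i+1}-b_i|\le C\theta(1+|g_{i+1}|+|\mu_i|),\qquad |f_i'(g)-\mu_i|\le C\theta(1+|g|+|\mu_i|). \tag{3}$$

**Step 3: auxiliary queries.** Before each original query, insert a query along the component of the current $b_i$ orthogonal to the earlier queries. If a query would be redundant, use any new direction. The total number remains $o(N^2)$.

Now one of $b_{i-1},b_{i-2}$ is always orthogonal to $q_{i+1}$, with the convention $b_i=0$ for $i<0$. Hence $|\mu_i|\le|b_i-b_{i-1}|+|b_{i-1}-b_{i-2}|$. Squaring, summing and using (3), we obtain
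$$\sum_i(\mu_i^2+\theta^2)\le C\theta^2\sum_i(1+g_i^2)=o(N),$$
where the last estimate fails with $\nu_0$-probability at most $e^{-\Lambda N}$.

Apply the second inequality to $f_i$, using $\mathbb Ee^{f_i}=1$ and (3). This gives $-\mathbb Ef_i\le C(\mu_i^2+\theta^2)$. Applying it to $-Lf_i$ then gives $\log\mathbb Ee^{-Lf_i}\le C'(\mu_i^2+\theta^2)$, with $C'$ independent of $N$. So
$$\exp\Big(-LU_i(x_i)-C'\sum_{l<i}(\mu_l^2+\theta^2)\Big)$$
is a $\nu_0$-supermartingale, and
$$\nu_0(\mathcal E)\le e^{\Lambda N/L+o(N)}\,\tilde\nu(\mathcal E)+2e^{-\Lambda N}.$$
Combine this with (2), using $2\Lambda$ in place of $\Lambda$. Since $L$ is arbitrary, the lemma follows. ∎

## C Proof of Proposition 1

We use Talagrand's inequality [20]. In a product space, a set $\mathcal H$ of probability at least $1/2$ satisfies $\mathbb P(d_T(\cdot,\mathcal H)\ge\tau)\le2e^{-\tau^2/4}$, where
$$d_T(x,\mathcal H)=\sup_{w\ge0,\ |w|\le1}\ \inf_{y\in\mathcal H}\ \sum_ew_e\mathbf 1_{x_e\ne y_e}.$$
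It has the following consequence. Suppose the coordinates range in intervals of length $2/\sqrt N$, and $\mathcal H$ is convex with probability at least $1/2$. Then
$$\mathbb P(\operatorname{dist}(\cdot,\mathcal H)\ge s)\le2e^{-s^2N/16}. \tag{4}$$

We call an event *negligible* if its probability decays faster than every exponential in $N$. On sets of bounded operator norm, each derivative of $J$ is a sum of products of bounded matrices and increments. Hence
$$\|J^{(l)}(Z)[H_1,\dots,H_l]\|_F\le C\|H_1\|_F\|H_2\|\cdots\|H_l\|, \tag{5}$$
and the same holds with operator norms throughout.

Round the entries of $\sqrt Nd$ to a grid whose mesh tends to zero slowly. This changes $\Delta$ by a rank-one matrix of norm $o(1)$, which costs $e^{o(N)}$ by (5) and Lemma 1. We may thus assume that $d$ takes $o(\delta_N^{-1/2})$ distinct values.

**Step 1: a coupling.** Mark each entry $e$ independently with probability $p_e=\sqrt N|\Delta_e|\le K^2/\sqrt N$, and let $\iota_e$ indicate the mark. Set $B'_e=\operatorname{sign}(\Delta_e)/\sqrt N$ on marked entries and $B'_e=B_e$ elsewhere. With respect to the uniform law, this matrix has density
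$$\prod_e(1+N\Delta_eB'_e)=\exp\Big(N\langle\Delta,B'\rangle-\tfrac N2\|\Delta\|_F^2+O(\sqrt N)\Big). \tag{6}$$
With $Z=B+\Delta$ and $\odot$ the entrywise product,
$$B'=Z-p\odot B+E,\qquad E_e=\big(\operatorname{sign}(\Delta_e)/\sqrt N-B_e\big)(\iota_e-p_e).$$
Since $p$ has rank one, $\|p\odot B\|\le CN^{-1/2}\|B\|$. Define the remainder
$$Q(B,E)=J(Z-p\odot B+E)-J(Z)-J'(Z)[E].$$
By (5), on bounded sets its derivatives have the following norms, as operators for the Frobenius norm:
$$\|\partial_EQ\|\le C(\|E\|+N^{-1/2}),\qquad\|\partial_BQ\|\le C(\|E\|^2+N^{-1/2}). \tag{7}$$

**Step 2: the size of $E$.** Consider a matrix with independent, centered, bounded entries. Its expected norm is at most a constant times the largest root-mean-square length of a row or column, plus a constant times $\sqrt{\log N}$ times the bound on the entries [21]. Hence $\mathbb E(\|E\|\mid B)\le CN^{-1/4}$.

Outside a negligible event, the following three properties hold.

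- $\|E\|\le(\log N)^{-1/4}$. This follows from a net argument, because $\iota_e-p_e$ is sub-Gaussian with variance proxy $C/\log N$.
- There is $E_1$ with $\|E_1\|\le CN^{-1/4}$ and $\|E-E_1\|_F\le\log\log N$. This follows from (4), conditionally on $B$.
- The number of marks is within $N^{1.3}$ of its mean. This follows from Bernstein's inequality.

If also $\|B\|\le K$, the first two properties and (7) give
$$\|Q(B,E)-Q(B,E_1)\|_F=o(1). \tag{8}$$

**Step 3: the remainder is invisible.** Fix a pair $(\mathcal A,\Omega)$ allowed by Definition 4, and compute $[Q]$ with this pair. For large $C$, the event $\mathcal H_0=\{\|B\|\le C,\ \|E\|\le CN^{-1/4}\}$ has probability at least $3/4$. On it $\|Q\|\le CN^{-1/2}$, and so $\|Q^\circ\Pi\|_F=o(1)$.

Let $I$ be a level set of $d$. Permuting the columns in $I$ preserves the law of $(B,E)$. Thus, for each $i$, the number $\mathbb E\mathbf 1_{\mathcal H_0}Q_{ij}^2$ is the same for all $j\in I\setminus\{i\}$. On $\mathcal H_0$ each row and column of $Q$ has squared length at most $C/N$. The columns in $I$ therefore contribute at most
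$$\frac CN\min\Big(|I|,\frac{|\Omega|}{|I|}\Big)\le C\sqrt{\delta_N}$$
to $\mathbb E\mathbf 1_{\mathcal H_0}\|(Q^\circ)_\Omega\|_F^2$. The sum over the level sets is $o(1)$. Hence there is $\mathcal H\subset\mathcal H_0$, of probability at least $1/2$, on which $[Q]=o(1)$ and the third property of Step 2 holds.

Apply Talagrand's inequality to the variables $(B_e,\iota_e)$, with $\tau=N^{0.55}$ and weights proportional to $N^{-1}+N^{-3/4}\iota_e$. Outside an event of probability $2e^{-N^{1.1}/4}$, a configuration obeying Step 2 then differs from some $(\tilde B,\tilde E)\in\mathcal H$ in at most $CN^{1.55}$ entries. At most $CN^{1.3}$ of these are marked in the first configuration. The same holds for the second, because the two numbers of marks are close. Thus
$$\|B-\tilde B\|_F^2\le CN^{0.55},\qquad\|E_1-\tilde E\|_F^2\le CN^{0.3}.$$
If $\|B\|\le K$, then (7) and (8) give $\|Q(B,E)-Q(\tilde B,\tilde E)\|_F=o(1)$.

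There are only $e^{O(N\log\log N)}$ pairs $(\mathcal A,\Omega)$. So, outside a negligible event, $\|B\|\le K$ implies that $[Q(B,E)]=o(1)$ for every transcript.

**Step 4: comparison.** Fix $B$ with $\|B\|\le K$. By (5), for a small constant $\epsilon'$ we can write, in law,
$$\epsilon\Gamma=J'(Z)[\epsilon'G/\sqrt N]^\circ+\Gamma',$$
with $G$ standard Gaussian and $\Gamma'$ an independent Gaussian matrix. Given $\Gamma'$, the probe reads $o(N^2)$ linear functionals of $G$. Lemma 2, with $X=\sqrt NE/\epsilon'$, gives
$$\mathbb P_{J(Z)}(\mathcal E_B)\le e^{o(N)}\,\mathbb E_E\,\mathbb P_{J(Z)+J'(Z)[E]}(\mathcal E_B)+e^{-2\Lambda N}.$$
Outside the negligible event, Step 3 and Lemma 1 let us replace $J(Z)+J'(Z)[E]$ by $J(B')$, at the same kind of cost. There we also have $\|Z-B'\|=o(1)$, so $\mathcal E_B\subset\mathcal E^+_{B'}$. Average over $B$ and use (6). ∎

## D Proof of Theorem 1

By symmetry and a union bound, it suffices to treat $\mu=1$. Write $a=\xi^1/\sqrt N$ and $D=D(A)$, and let $B$ consist of the other rows of $A$.

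We use a small parameter $\eta$, chosen last and kept fixed as $N\to\infty$. Constants written $C$ or $O(\cdot)$ do not depend on $\eta$. Put $k=\lceil\eta^{20}N\rceil$. For a vector $x$, let $x^{\rm top}$ be its restriction to $k$ coordinates of largest modulus, and let $|x|_k=|x^{\rm top}|$. Then
$$\|x-x^{\rm top}\|_\infty\le|x|_k/\sqrt k,\qquad|x|_k\le k^{1/4}\|x\|_4. \tag{9}$$

### Step 1: rotating one pattern into the others

For $n\in\mathbb R^{P-1}$ put $\bar n=(1,n)$, $\beta=|n|^2$ and $\varsigma=\sqrt{1+\beta}$. Define
$$q(n)=\bar n^TD\bar n,\qquad\psi(n)=a+B^Tn,\qquad\omega(n)=\frac{A^TD\bar n}{\sqrt{q(n)}}.$$
Consider the linear map from $\mathbb R^P$ to $\mathbb R^{P-1}$ given by
$$O_n(x_0,x)=x-n\Big(\frac{x_0}\varsigma+\frac{\langle n,x\rangle}{\varsigma(1+\varsigma)}\Big).$$
It annihilates $\bar n$. On $\bar n^\perp$ it is an isometry, equal to $x+n\langle n,x\rangle/(1+\varsigma)$. Set $B_n=O_nA$. Since $D(B_n)^{-1}=O_nD^{-1}O_n^T$, block inversion gives
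$$J(A)=J(B_n)+\omega(n)\omega(n)^T,\qquad D(B_n)B_n=O_n\Big(D-\frac{D\bar n\bar n^TD}{q(n)}\Big)A. \tag{10}$$

### Step 2: the event $\mathcal G$

W.h.p. $\|A\|\le L:=2+\sqrt\alpha$ and $d_-\le D\le d_+$, where $d_-=L^{-2}$ and $d_+=1+t$. For $\alpha\le\alpha_0$, the singular values of $A$ are $1+O(\sqrt\alpha)$, and we take $d_+=4$ instead. Put
$$\chi=d_-/d_+,\qquad\Phi=(m/2L)^2 .$$
We choose $m_*$ small enough that $\Phi\le\chi$.

By (1) and (10), $\omega(0)$ is a bounded multiple of $R_Ba$. By (9) and the independence of $a$ and $B$, we have $\mathbb E(|R_Ba|_k\mid B)\le C\eta^5$. Hence (4) gives
$$|\omega(0)|_k\le\eta^2 \tag{11}$$
outside an exponentially small event.

Next, define
$$\ell_\beta(x)=\varsigma\,e^{-\beta(1+x^2)/2}\cosh(\varsigma\sqrt\beta\,x),\qquad\varpi(x)=\tfrac12x^2-\log\cosh x\ge0 .$$
Then
$$\log\ell_\beta(x)=\tfrac12\big(\log(1+\beta)-\beta\big)+\tfrac12\beta^2x^2-\varpi(\varsigma\sqrt\beta\,x). \tag{12}$$
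So, for every unit vector $e\in\mathbb R^P$ and $x=\sqrt NA^Te$,
$$\frac1N\sum_i\log\ell_\beta(x_i)\le\Theta\beta^2, \tag{13}$$
with $\Theta=L^2/2$.

*Improvement at small load.* Let $\alpha\le\alpha_0$. We claim that w.h.p. (13) holds with $\Theta=C\sqrt\alpha$ and $C$ absolute, simultaneously for all $\beta\le\sqrt\alpha$ and all $e$ with $\|e\|_4^4\le\sqrt\alpha$.

We use a maximal inequality for a class of sets of VC dimension $O(P)$, each of probability at most $\upsilon$. The largest deviation of the empirical measure of $N$ samples has expectation at most
$$C\sqrt{\alpha\upsilon\log(2/\upsilon)}+C\alpha\log(2/\upsilon)$$
by [22, Cor. 5.1]. By bounded differences, a bound of the same form holds w.h.p.

The samples are the columns of $\sqrt NA$. The sets are $\{|\langle e,\cdot\rangle|>s\}$ with $s\ge l$, for which $\upsilon=\min(1,2e^{-l^2/2})$. We use the integers $0\le l\le2\sqrt{\log(1/\alpha)}$, and discard the levels $s$ beyond the last $l+1$.

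Put $h=\varsigma\sqrt\beta$ and integrate against $h\varpi'(hs)\,ds$, noting that $0\le\varpi'(s)\le s^3/3$. This gives
$$\frac1N\sum_i\varpi(hx_i)\ge\mathbb E\varpi(hx_1)-C\sqrt\alpha\,h^4\ge h^4\Big(\frac14-C\sqrt\alpha\Big).$$
The last step uses $\varpi(s)\ge s^4/12-s^6/45$, $\mathbb Ex_1^4=3-2\|e\|_4^4$ and $\mathbb Ex_1^6\le15$. Moreover $N^{-1}\sum x_i^2\le1+C\sqrt\alpha$. The terms of order $\beta^2$ in the average of (12) have coefficients $-\frac14+\frac12-\frac14=0$, which proves the claim.

Let $\mathcal G$ be the event that these properties hold, with (11) required for each choice of the distinguished pattern. At small load we also require $2\Phi\le\sqrt\alpha$.

### Step 3: a variational problem

For a symmetric contraction $M$, minimize over $\|n\|_\infty\le k^{-1/2}$ the function
$$\Psi_M(n)=|n|^2+\underbrace{\eta^{-2}|M\omega|^2+\eta^{-2}|\omega|_k^2}_{\pi_1}+\underbrace{\eta^{-2}|M\psi|^2+\eta^{-10}|\psi|_k^2}_{\pi_2}.$$
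Let $M$ move linearly through $\Pi_0=0,\Pi_1,\dots,\Pi_T$. The minimum varies continuously, and by (11) it starts below $\Phi$. If it ended at or below $\Phi$, we would have $|\Pi_Ta|\le(\eta+L)\sqrt\Phi<m$.

From now on we work on the event $\mathcal D=\mathcal G\cap\{|\Pi_Ta|\ge m\}$. On it, the minimum equals $\Phi$ for some $M$ between $\Pi_{j-1}$ and $\Pi_j$. Let $n_*$ be a minimizer and $\beta_*=|n_*|^2$. Below, $\omega,\psi,\pi_1,\pi_2$ without arguments are evaluated at $n_*$, so that $\beta_*+\pi_1+\pi_2=\Phi$.

An underline deletes the first coordinate of a vector, or the first row and column of a matrix. Since $\Psi_M$ is a maximum of finitely many smooth functions, the first-order condition reads
$$n_*+g(n_*)+Bs+z=0, \tag{14}$$
where
$$g(n)=\underline{DAv}-\kappa(n)\,\underline{D\bar n},\qquad\kappa(n)=\frac{\bar n^TDAv}{q(n)},$$
$$v=\frac{M^2\omega+\omega^\sharp}{\eta^2\sqrt{q(n_*)}},\qquad s=\eta^{-2}M^2\psi+\eta^{-10}\psi^\sharp .$$
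Here $x^\sharp$ is a convex combination of the possible choices of $x^{\rm top}$. The vector $z$ is normal to the constraint set, so it has at most $k$ nonzero entries and $\langle z,n_*\rangle\ge0$. We have
$$\kappa_*:=\kappa(n_*)=\frac{\pi_1}{q(n_*)},\qquad\langle s,\psi\rangle=\pi_2,\qquad|v|\le C\eta^{-1},\qquad|s|,|z|\le C\eta^{-5}.$$

### Step 4: a set of nearby rotations

Draw $\zeta\in\mathbb R^{P-1}$ and $\zeta'\in\mathbb R^N$ with independent standard Gaussian entries conditioned to lie in $[-1/\eta,1/\eta]$. Rescale them by $\eta^2/\sqrt{P-1}$ and $\eta^4/\sqrt N$ respectively. With probability at least $1/2$:

- $|\zeta|/\eta^2$ and $|\zeta'|/\eta^4$ lie in $[1-\eta,1+\eta]$;
- $|B^T\zeta|_k\le\eta^6$, by (9);
- $\langle\zeta',s\rangle=o(1)$, and $\zeta$ has inner product $o(1)$ with each of $n_*$, $Bs$, $\underline{DAv}$ and $\underline{D\bar n_*}$.

For such a pair, put
$$n=n_*+\zeta,\qquad u=B^Tn-\psi^{\rm top}-(B^T\zeta)^{\rm top}+\zeta' .$$
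Let $\mathcal V$ be the volume of the ball of radius $\eta^2$ in $\mathbb R^{P-1}$ times the volume of the ball of radius $\eta^4$ in $\mathbb R^N$. The density of these pairs $(\zeta,\zeta')$ is at most $e^{C\eta N}/\mathcal V$, and the map to $(n,u)$ preserves volume. So the pairs $(n,u)$ fill a volume at least $e^{-C\eta N}\mathcal V$.

Each of them satisfies $|u-B^Tn|\le(1+3\eta)\eta^4$ and
$$\|n\|_\infty,\|u\|_\infty\le C/\sqrt k,\qquad|u|\le C,\qquad\eta^4/2\le\beta\le2\Phi. \tag{15}$$
Define
$$d=\frac a\varsigma+\frac u{\varsigma(1+\varsigma)},\qquad Z=B-nd^T,\qquad y=\frac{u-\beta a}\varsigma .$$
Then $u=y+\beta d$ and $\|Z-B_n\|_F\le C\eta^4$. We record three consequences.

First, $Z^Tn-y=B^Tn-u$, so
$$|y-Z^Tn|\le(1+3\eta)\eta^4. \tag{16}$$

Second, $y/\sqrt\beta$ is within $C\eta^2$ of $A^Te$, where $e=(-\beta,n)/(\varsigma\sqrt\beta)$. This is a unit vector with $\|e\|_4^4\le\beta^2+o(1)$. By (13),
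$$\prod_i\ell_\beta\big(\sqrt{N/\beta}\,y_i\big)\le e^{(4\Theta\Phi^2+C\eta)N}. \tag{17}$$

Third, stop the probe after round $j-1$. Its transcript still determines $V_j$. Both $|\Pi_{j-1}\omega(n)|$ and $|\omega(n)|_k$ are at most $C\eta$. Splitting off the top coordinates of $\omega(n)$ and using (9) and (10), we get for the stopped probe
$$[J(A)-J(Z)]\le C\eta+C\sqrt{|\Omega_{j-1}|}/k\le C'\eta. \tag{18}$$

### Step 5: the rotated matrix confines $n$ to a smaller ball

The orthogonality conditions on $\zeta$ give $\kappa(n)=\kappa_*+O(\eta^4)$. Hence
$$g(n)=g(n_*)-\kappa_*\underline D\zeta+O(\eta^4).$$
The vector $DAv-\kappa(n)D\bar n$ is orthogonal to $\bar n$. So (10) gives
$$D(Z)Zv=g(n)+\frac{\langle n,g(n)\rangle}{1+\varsigma}\,n+O(\eta^3).$$
Also $Zs=Bs-\langle d,s\rangle n$. Adding these and using (14), we find
$$D(Z)Zv+Zs+z=-(1+\vartheta)n+(1-\kappa_*\underline D)\zeta+O(\eta^3), \tag{19}$$
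where $\vartheta=\langle d,s\rangle-\langle n,g(n)\rangle/(1+\varsigma)$.

To bound $\vartheta$, note that (14) implies
$$-\langle n,g(n)\rangle\ge\beta_*+\langle s,B^Tn_*\rangle-C\eta .$$
Moreover $\langle s,\psi^{\rm top}\rangle\le\pi_2+\eta^4$, so that $\langle s,u\rangle\ge\langle s,B^Tn_*\rangle-\pi_2-C\eta$. The two coefficients of $\langle s,B^Tn_*\rangle$ add up to $1/\varsigma$. Therefore
$$\vartheta\ge\frac{\beta_*}{1+\varsigma}+\frac{\langle s,\psi\rangle}\varsigma-\frac{\pi_2}{\varsigma(1+\varsigma)}-C\eta=\frac{\beta_*+\pi_2}{1+\varsigma}-C\eta .$$
Since $\Phi\le\chi$, we also have $\|1-\kappa_*\underline D\|\le1-\chi\pi_1/2$.

We now discretize $(v,s,z)/(1+\vartheta)$. Each of $v$ and $s$ is the sum of a vector in $V_j$ and a vector of $\ell_1$ norm at most $C\eta^{-5}\sqrt k$. Keeping only the $\lceil\eta N\rceil$ largest entries of the latter changes it by $O(\eta^4)$.

Use nets for the sparse vectors, and for the coordinates in the basis of normalized cell indicators of $V_j$. This gives an approximation $(\tilde v,\tilde s,\tilde z)$ with error $O(\eta^4)$. Together with $j$, it is specified by a *label* from a deterministic set of size $e^{C\eta\log(1/\eta)N}$.

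A label and a transcript determine the map $\mathcal F(Z)=-(D(Z)Z\tilde v+Z\tilde s+\tilde z)$. Recall that $\beta_*+\pi_1+\pi_2=\Phi$ and $\varsigma\le2$. For small $\eta$, (19) then yields
$$|n-\mathcal F(Z)|\le e^{-\chi\Phi/5}\,\eta^2. \tag{20}$$

### Step 6: comparing volumes

By Fubini's theorem,
$$e^{-C\eta N}\,\mathcal V\;\mathbb P(\mathcal D)\le\sum_{\rm labels}\int dn\,du\ \mathbb P\big(\|B\|\le L,\ (15)\text{–}(18),\ (20)\big).$$
Fix a label, $n$, $u$ and $\xi^1$, so that $\Delta=-nd^T$ is deterministic. Take $\Lambda=C''\log(1/\eta)$, with $C''$ large. By (18) and Lemma 1, we may replace $J(A)$ by $J(Z)$ at a cost $e^{C\eta\sqrt\Lambda N}$. By (15), Proposition 1 then replaces $Z$ by a uniform binary matrix $B'$.

The domain of integration has volume at most $\eta^{-CN}\mathcal V$. For large $C''$, the additive errors therefore contribute at most $e^{-\alpha N}$ to $\mathbb P(\mathcal D)$.

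After this replacement, (16) and (20) hold for $B'$ up to $o(1)$. The weight in Proposition 1 is then at most $e^{C\eta N}$ times
$$\exp\Big(-N\langle d,y\rangle-\frac{N\beta}2|d|^2\Big)=\exp\Big(-\frac N2|y|^2-N\varsigma\langle y,a\rangle-\frac{N\beta}2\Big),$$
where we used $y+\beta d=u=\varsigma y+\beta a$.

Change variables from $u$ to $y$, with Jacobian $\varsigma^N$. Keep only the conditions (16), (17) and (20). These conditions, and the joint law of $B'$ and the transcript, no longer involve $\xi^1$. The average over $\xi^1$ of the last expression times the Jacobian is exactly the product in (17).

Finally, for fixed $B'$ and transcript, (16) and (20) confine $(n,y)$ to a volume at most $e^{-\chi\Phi P/5+C\eta N}\mathcal V$. Altogether,
$$\mathbb P(\mathcal D)\le\exp\Big(N\big[-\chi\alpha\Phi/5+4\Theta\Phi^2+C\eta\log(1/\eta)\big]\Big)+e^{-\alpha N}.$$
Choose $m_*$ so that $\Phi\le\chi\alpha/(40\Theta)$, and then choose $\eta$ small. The bound becomes $2e^{-\chi\alpha\Phi N/20}$.

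For $\alpha\le\alpha_0$, the numbers $L$ and $1/\chi$ are bounded by absolute constants, and $\Theta=C\sqrt\alpha$. So $\Phi$ may be as large as an absolute multiple of $\sqrt\alpha$, that is, $m_*=c\alpha^{1/4}$. ∎

## E Proofs of Lemma 3, Theorem 2 and Corollary 1

Put $\rho=1/\log\log N$ and $w=\rho^{1/4}$. We first establish four properties, each holding w.h.p.

**(i) Small submatrices have small norm.** For every set $S$ of $s$ neurons,
$$\|(Y^\circ)_{S\times S}\|^2\le C\,\frac sN\log\frac{eN}s. \tag{21}$$
To see this, fix a unit vector $v$ and reveal the patterns one at a time. By (1), removing one pattern changes $v^TJ(A)v$ by at most $(1+t)\langle a,R_Bv\rangle^2$. The martingale increments are thus conditionally sub-exponential at scale $C/N$. Bernstein's inequality bounds the probability of a deviation $x$ by $2e^{-cN\min(x,x^2)}$.

The same bound holds for $v^T\Gamma v$. By sign and permutation symmetry, $\mathbb EJ(A)$ is a multiple of the identity. A union bound over the sets $S$ and over nets of their unit spheres gives (21). It also gives $\max_i|J(A)_{ii}-\bar\lambda|=o(1)$.

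**(ii) Every trajectory has at most $C_1N$ flips.** Suppose a step flips a set $F$ of unstable neurons, with increment $x$. Then $\sigma^TY\sigma$ increases by at least $x^TYx$. In case (a) this equals $4\gamma$. In case (b) it is at least $4(\gamma-\bar\lambda-2\epsilon-o(1))|F|$, because $J(A)\succeq0$ and $\|\Gamma\|\to2$. Since $|\sigma^TY\sigma|\le CN$, the claim follows.

**(iii) Every configuration has few small fields.** Fix $\sigma$ and a set $S$ with $|S|\le N/2$. The noise between $S$ and its complement gives the fields on $S$ independent Gaussian components of variance at least $\epsilon^2/2$. So all these fields lie in $[-w,w]$ with probability at most $(2w/\epsilon)^{|S|}$. A union bound over at most $4^N$ pairs shows that, for every $\sigma$,
$$\#\{i:|(Y\sigma)_i|\le w\}\le\frac{2N}{\log(\epsilon/2w)}=o(N).$$

**(iv) Short paths change few fields.** Consider any path $\sigma^0,\sigma^1,\dots$ of at most $\rho N$ single flips. Call $i$ *exceptional* if
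$$f_i:=\max_l|(Y^\circ(\sigma^l-\sigma^0))_i|\ge w .$$
Then there are at most $C\rho^{3/2}\log(1/\rho)N$ exceptional neurons.

Indeed, take any $S$ with $|S|\le\rho N$. For each dyadic length $s\le\rho N$, cut the path into consecutive pieces of $s$ flips. Assign each $i\in S$ to the piece whose increment $x$ maximizes $|(Y^\circ x)_i|$. Apply (21) to each piece together with the neurons assigned to it. This gives
$$\sum_{i\in S}\max_x|(Y^\circ x)_i|^2\le C\rho\,s\log(eN/s).$$
An initial segment of the path is a union of at most one piece of each length. Summing the square roots over $s$, we get $\sum_{i\in S}f_i^2\le C\rho^2\log(1/\rho)N$. So $S$ contains at most $C\rho^{3/2}\log(1/\rho)N$ exceptional neurons. This number is smaller than $\lfloor\rho N\rfloor$ and $S$ is arbitrary, which proves (iv).

**Proof of Lemma 3.** The first statement is (ii). For the second, cut the trajectory into *runs*. A run ends as soon as it has accumulated more than $\rho N$ flips, or when the dynamics stops. There are $O(1/\rho)$ runs, and every decision within a run is taken at most $\rho N$ flips after its start.

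The *advice* lists the exceptional neurons of each run, with the last step of the run omitted. By (iv), the number of possible lists is at most
$$\exp\big(C\rho^{1/2}\log^2(1/\rho)N\big)=e^{o(N)}.$$

Each list defines a probe, which simulates a run starting from $\sigma$ in two rounds.

1. It refines its partition according to $\sigma$ and to the set of neurons flipped in the previous run. It reads $Y^\circ\sigma$, and so obtains $h=Y\sigma$.
2. It forms the set $W$ of neurons that satisfy $|h_i|\le w$ or appear in the advice for this run, and refines its partition according to $W$. It then follows the update rule. Whenever a neuron $l$ flips, it reads $Y_{il}$ for all $i\in W\setminus\{l\}$, so it knows the fields on $W$ exactly. For $i\notin W$, it assumes that the field has the sign of $h_i$.

With the correct advice, this assumption is right. At a state $\sigma'$ where a decision is taken,
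$$(Y\sigma')_i=h_i+(Y^\circ(\sigma'-\sigma))_i+\gamma(\sigma'_i-\sigma_i).$$
For $i\notin W$, the middle term is smaller than $|h_i|$ in modulus. By induction $\sigma_i'\in\{\sigma_i,\operatorname{sign}h_i\}$, so the last term vanishes or has the sign of $h_i$. The simulation is therefore exact. A last round refines the partition according to the final state.

It remains to check the limits of Definition 4. The number of cells is at most $8^{O(1/\rho)}=(\log N)^{O(1)}$. Let $W_b$ and $F_b$ be the watched and the flipped sets of run $b$. In the first round of run $b$, we take for $\Omega$ the symmetrization of $\bigcup_{b'<b}W_{b'}\times F_{b'}$. In the second we add $W_b\times\{1,\dots,N\}$ and its transpose. By (ii)–(iv), these sets have $o(N^2)$ elements. A probe is made to stop reading if it would exceed these bounds, so every list defines a legitimate probe.

The starting states of the runs and the final state belong to $V_T$. Every other state of the trajectory is within $\rho N$ flips of one of them. ∎

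**Proof of Theorem 2.** Fix the seed and an initial state $\sigma$. On the event of Lemma 3, if $\sigma\in\mathcal B_m$ then one of $e^{o(N)}$ probes has $\max_\mu|\Pi_T\xi^\mu|\ge m\sqrt N/2$. Intersect that event with the event $\mathcal G$ of Theorem 1 for $m/2$, and call the intersection $\mathcal G'$. It holds w.h.p. and does not depend on $\sigma$. Averaging over $\sigma$ and the seed gives
$$\mathbb E\big[\mathbf 1_{\mathcal G'}\,2^{-N}|\mathcal B_m|\big]\le e^{-c\alpha m^2N/4+o(N)}.$$
Markov's inequality proves the theorem, with a smaller $c$. ∎

**Proof of Corollary 1.** The first statement follows from $\mathcal B_{1/2}\subset\mathcal B_{m_*}$. For the second, take $m=p\sqrt{2/(c\alpha)}\le m_*$, and condition on the patterns, the noise and the seed. The density of the cue with respect to the uniform law has second moment $(1+p^2)^N$. By Cauchy–Schwarz and Theorem 2, w.h.p. the conditional probability that the cue lies in $\mathcal B_m$ is at most
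$$(1+p^2)^{N/2}\,e^{-c\alpha m^2N/2}\le e^{-p^2N/2}.\qquad ∎$$
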